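# Trace Codes on Curves with Many Points Have Gaussian-Order Coherence for Almost Every Place

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensing matrix can be built from an algebraic geometry code by applying the trace map and exponentiating the entries. Curves with many rational points are the natural input, but on such curves of large genus the Weil bound says nothing about the coherence. We prove a bound that remains useful there. Take $m$ rational points on any curve of genus $g\ge1$ over $\mathbb F_q$, and let $r>g$. For all but a fraction $2^{-r}$ of the places $G$ of degree $r$, every nonconstant function in $\mathcal L(G)$ has additive character sum at most
$$C\,(m+r\sqrt q)\,q^{-g/(8r-4g)},$$
where $C$ is an absolute constant. Suppose that $g\ge\sqrt q$, that $m=\Omega(g\sqrt q)$, and that $q$ exceeds a constant. Then a suitable $r$ gives $m\times n$ matrices with $n\ge2^g$ and coherence $\mathcal O(\sqrt{\log n/m})$, the order attained by Gaussian matrices. On the Garcia–Stichtenoth tower over a large fixed field, the binary trace codes of almost all such places are asymptotically good, with relative distance at least $(1-\varepsilon)/2$ and rate $\Omega(\varepsilon^2)$. The place is chosen at random, so the construction is not explicit.

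**Keywords:** Algebraic geometry code, character sum, coherence, Gilbert–Varshamov bound, perverse sheaf, trace code.

---

## 1. Introduction

In compressed sensing, a sparse vector is recovered from its image under an $m\times n$ matrix $\mathbf\Phi$ with $m<n$. The simplest recovery guarantees depend on the coherence $\mu_{\mathbf\Phi}$, the largest absolute inner product between two distinct normalized columns. A Gaussian matrix has coherence of order $\sqrt{\log n/m}$. For matrices obtained from binary codes, this order corresponds to the Gilbert–Varshamov (GV) bound: length $\mathcal O(k/\varepsilon^2)$ for dimension $k$ and bias $\varepsilon$.

Abin, Shahrivari and Amini [1] proposed building $\mathbf\Phi$ from the trace of an algebraic geometry (AG) code, preferably on a maximal curve. The inner products of the columns are then normalized character sums over the rational points. They use the divisor $rP_\infty$ and count points on Artin–Schreier covers, which rests on the Weil bound. On a curve of genus $g$ over $\mathbb F_q$, the Weil bound for these sums is $(2g-1+r)\sqrt q$ [3]. If $r>g\ge\sqrt q$, this is at least the number of terms. The analysis therefore stops at about the genus where a curve can begin to have many more points than the line.

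Two recent papers address this obstacle. Kopparty, Ta-Shma and Yakirevitch [4] proved that low-degree trace Hermitian codes have vanishing bias. They asked whether some variant of trace AG codes is asymptotically good. Cohen, Doron, Goldgraber and Manket [5] proved the bound $\mathcal O_p(\sqrt{rgq})$ for suitable curves and functions, which gives Hermitian trace codes of length $\mathcal O((k/\varepsilon^4)^{3/2})$. They asked whether a trace AG code can match the GV bound, and gave conditional evidence that it cannot when the bias is small. Both papers need $r=o(g)$ to obtain vanishing bias. The Riemann–Roch theorem, however, guarantees nonconstant functions only for $r>g$.

In this paper we obtain vanishing bias above the genus. We keep the full Riemann–Roch space and may use all rational points. The only change is that $rP_\infty$ is replaced by a single place of degree $r$, as in an irreducible Goppa code. Theorem 1 bounds all the character sums of almost every such place, on every curve of positive genus. On curves with $g\ge\sqrt q$ and $\Omega(g\sqrt q)$ points, over large enough fields, it has the following consequences.

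- For a suitable $r$ slightly above $g$, the coherence is $\mathcal O(\sqrt{\log n/m})$.
- For $r=2g-1$, which lies in the range assumed in [1], the coherence is $\mathcal O(q^{-1/12})$.
- On an optimal tower, the binary trace codes are asymptotically good and meet the GV bound up to a constant factor.

This answers both questions affirmatively for a random pole of large degree. They remain open for a rational pole. We show that on the Hermitian curve and on the Garcia–Stichtenoth tower, in fixed characteristic, the divisor $rP_\infty$ of [1] cannot give vanishing coherence.

Other routes to the GV bound are known. Ta-Shma's codes [6] are explicit and have length $k/\varepsilon^{2+o(1)}$, and concatenations of AG codes are studied in [7]. We do not improve on explicit constructions. It is also classical that the GV bound is reached if each coordinate is multiplied by an independent random scalar before the trace is taken. That argument uses $m$ random field elements and says nothing about the character sums of the original code. Here the coordinates are left unchanged, and the number of choices is only $q^{\mathcal O(m/\sqrt q)}$.

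### 1.1. Road-map

Up to additive constants, a curve has about $q^d$ functions of degree $r$, where $d=2r-g$. We show that only about $q^{d/2}=q^{r-g/2}$ of them can have a large character sum. There are about $q^r/r$ places of degree $r$, so most places carry no such function. The margin $q^{g/2}$ comes from the genus and vanishes on the projective line.

The count follows from a moment of order $2d$. Expanding this moment gives a sum over functions for each $2d$-tuple of points. Over large extension fields, the Weil bound shows that these sums have square-root cancellation in mean square. The difficulty is that tuples of $\mathbb F_q$-points form a very thin set, which could consist entirely of exceptions. We rule this out with a restriction inequality for perverse sheaves (Lemma 3), which lets us impose the points one at a time.

The use of moments to control exceptional parameters comes from stratification theory [10, 11, 12]. Measuring a sheaf by its linear sections is an idea from [13], and Lemma 2 uses the specialization principle of [15]. The strategy of beating exponential Betti number bounds by taking a large fixed $q$ is used by Sawin [14].

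### 1.2. Outline

Section 2 fixes the notation and recalls the matrix design. Section 3 states the main theorem, derives its consequences and gives examples. The main theorem is proved in Appendix C, using the tools of Appendices A and B.

## 2. Preliminaries

Let $\mathcal X$ be a smooth, projective, geometrically irreducible curve of genus $g\ge1$ over $\mathbb F_q$, and let $p$ be the characteristic. A place is a closed point of $\mathcal X$. The Riemann–Roch space of a divisor $G$ satisfies
$$\dim\mathcal L(G)\ge\deg G+1-g,$$
with equality if $\deg G\ge2g-1$ [9]. The degree of a function is the degree of its pole divisor.

Let $D$ be a set of $m\ge1$ rational points. The Hasse–Weil bound gives $m\le q+1+2g\sqrt q$, and so
$$m\le4g\sqrt q\qquad\text{if }g\ge\sqrt q.\tag{1}$$

We write $\mathrm{Tr}$ for the trace from any finite field of characteristic $p$ to $\mathbb F_p$, and put $\psi(x)=\exp(2\pi\mathrm i\,\mathrm{Tr}(x)/p)$. For a function $f$ without poles in $D$, let
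$$S(f)=\sum_{P\in D}\psi\big(f(P)\big).$$
For an effective divisor $G$ disjoint from $D$, the trace code is
$$\mathrm{Tr}\,\mathcal C(D,G)=\big\{(\mathrm{Tr}f(P))_{P\in D}\ :\ f\in\mathcal L(G)\big\}\subseteq\mathbb F_p^m.$$

### 2.1. Matrix Design

**Design 1** ([1, 2]). The trace code contains the constant words. Choose one word $c$ in each class modulo the constant words, and take the vectors $m^{-1/2}\big(\exp(2\pi\mathrm i\,c_P/p)\big)_{P\in D}$ as the columns of $\mathbf\Phi$.

Suppose that $|S(f)|<m$ for every nonconstant $f\in\mathcal L(G)$. Then only constant functions give constant words, so
$$n=q^{\dim\mathcal L(G)-1},\qquad\mu_{\mathbf\Phi}=\frac1m\max_{f\in\mathcal L(G)\setminus\mathbb F_q}|S(f)|.\tag{2}$$
The word of $f$ has $p^{-1}\sum_{c\in\mathbb F_p}S(cf)$ zero coordinates. Hence the minimum distance satisfies
$$d_{\min}\ge(1-1/p)(1-\mu_{\mathbf\Phi})\,m.\tag{3}$$

## 3. Main Contribution

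**Theorem 1.** *There is an absolute constant $C\ge3$ with the following property. Let $\mathcal X/\mathbb F_q$ have genus $g\ge1$, let $D$ be a set of $m$ rational points, and let $r>g$. Then all but a fraction $2^{-r}$ of the places $G$ of degree $r$ satisfy*
$$\max_{f\in\mathcal L(G)\setminus\mathbb F_q}|S(f)|\le C\,(m+r\sqrt q)\,q^{-\theta},\qquad\theta=\frac{g}{4(2r-g)}.\tag{4}$$

The proof is in Appendix C. For these functions the Weil bound is $(2g-2+2r)\sqrt q$. By (1), the bound (4) is smaller by a factor of order $q^\theta$ whenever $g\ge\sqrt q$.

**Theorem 2.** *Let $c>0$ and $C_c=3C(1+2/c)$. Assume that*
$$q>C_c^{12},\qquad g\ge\sqrt q,\qquad m\ge c\,g\sqrt q.$$
*For each of the following values of $r$, places of degree $r$ exist, and the conclusion holds for all but a fraction $2^{-r}$ of them.*

*(a) If $r=g+\lceil g/\log_2q\rceil$, then $\mathbf\Phi$ has $n\ge2^g$ columns and*
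$$\mu_{\mathbf\Phi}\le C_c\,q^{-1/4}\le2C_c\sqrt{\frac{\log_2n}{m}}.$$

*(b) If $r=2g-1$, then $\mathbf\Phi$ has $n=q^{g-1}$ columns and $\mu_{\mathbf\Phi}\le C_c\,q^{-1/12}$.*

*Proof.* Places exist by Lemma 1. In both cases $g<r\le2g$, so $m+r\sqrt q\le(1+2/c)m$.

In case (a), put $k=r-g$. Then $\theta=\frac14-\frac{k}{2(g+2k)}$, and
$$q^{k/(2g)}\le\sqrt2\,q^{1/(2g)}\le\sqrt2\,q^{1/(2\sqrt q)}<3.$$
Hence $q^{-\theta}\le3q^{-1/4}$. In case (b), $\theta=g/(12g-8)\ge1/12$.

Theorem 1 now bounds $|S(f)|/m$ by $C_cq^{-1/4}$ or by $C_cq^{-1/12}$, respectively. Both numbers are less than one, so (2) applies, and Riemann–Roch gives the number of columns. Finally, (1) gives $q^{-1/4}\le2\sqrt{g/m}$, and $g\le\log_2n$ in case (a). □

Let $q=q_0^2$. Level $j$ of the Garcia–Stichtenoth tower [8] is defined by
$$x_{i+1}^{q_0}+x_{i+1}=\frac{x_i^{q_0}}{x_i^{q_0-1}+1},\qquad1\le i<j.$$
Its genus satisfies $g<q_0^j$ and $g/q_0^j\to1$. Each of the $q-q_0$ values of $x_1$ in $\mathbb F_q$ with $x_1^{q_0}+x_1\ne0$ lies below $q_0^{j-1}$ rational points. Thus, for large $q$, all high levels satisfy the hypotheses of Theorem 2 with $c=1/2$.

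**Corollary 1.** *Fix a prime $p$.*

*(a) For every $0<\varepsilon<1$ there is an even power $q$ of $p$ such that the following holds on all high levels of the tower. Let $D$ consist of all rational points, and let $r=g+\lceil g/\log_2q\rceil$. For all but a fraction $2^{-r}$ of the places $G$ of degree $r$, the code $\mathrm{Tr}\,\mathcal C(D,G)$ has rate $\Omega(\varepsilon^2/(p\log p))$ and relative distance at least $(1-1/p)(1-\varepsilon)$. Its matrix has coherence at most $\varepsilon$.*

*(b) Let $0<\Delta<1-1/p$ and $0<R<1-H_p(\Delta)$, where $H_p$ is the $p$-ary entropy. For every large enough even power $q$ of $p$, each high level has a place $G$ of degree $2g-1$ and a set $D'$ of more than $2g-1$ rational points such that $\mathrm{Tr}\,\mathcal C(D',G)$ has rate at least $R$ and relative distance at least $\Delta$.*

*Proof.* (a) Take the least even power $q$ of $p$ with $q>C_{1/2}^{12}$ and $C_{1/2}\,q^{-1/4}\le\varepsilon$. Then $\sqrt q=\mathcal O(p/\varepsilon^2)$. By Theorem 2(a) and (1), the rate is at least $g/(m\log_2p)\ge1/(4\sqrt q\log_2p)$. The distance follows from (3).

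(b) We puncture at random, as in [18]. Take $G$ from Theorem 2(b), with $D$ the set of all rational points. The trace code has dimension $k=1+(g-1)\log_pq$. Its relative distance is at least $\omega=(1-1/p)(1-C_{1/2}\,q^{-1/12})$.

Put $m'=\lfloor k/R\rfloor$. For large $q$ and $g$ we have $2g-1<m'\le m$ and $\omega>\Delta$. Choose $D'\subseteq D$ of size $m'$ uniformly at random. By Hoeffding's bound for sampling without replacement [19], a given nonzero word has weight at most $\Delta m'$ on $D'$ with probability at most $\exp(-m'\,\mathrm{KL}(\Delta\|\omega))$, where $\mathrm{KL}$ is the binary relative entropy. As $q\to\infty$,
$$\mathrm{KL}(\Delta\|\omega)\to(1-H_p(\Delta))\ln p>R\ln p.$$
There are $p^k\le p^{R(m'+1)}$ words, so a union bound completes the proof. □

**Remark 1.** By Alon's lower bound [17], no matrix of the same size can improve on Theorem 2(a) by more than a factor $\mathcal O_c(\sqrt{\log q})$.

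**Remark 2.** The constant $C$ is effective but very large. The results are asymptotic and say nothing about matrices of the sizes simulated in [1].

### 3.1. Examples

**Maximal Curves**

**Example 1.** A maximal curve has $q+1+2g\sqrt q$ rational points. Theorem 2 therefore applies, with $c=2$, to every maximal curve of genus at least $\sqrt q$ over a large field.

Consider the Hermitian curve $y^{q_0}+y=x^{q_0+1}$ with its $m=q_0^3$ affine points. Here $g=q_0(q_0-1)/2$, so Theorem 2(a) gives $\log n=\Omega(m^{2/3})$ and coherence $\mathcal O(m^{-1/6})$. For this number of columns, the estimate $m=\mathcal O((k/\varepsilon^4)^{3/2})$ of [5] gives no decay of $\varepsilon$.

**One-Point Divisors**

**Example 2.** The random place cannot in general be replaced by $rP_\infty$. Let $q_0=p^s\ge8$ with $s\ge2$, and choose $\alpha\in\mathbb F_q\setminus\mathbb F_p$ with $\alpha+\alpha^{q_0}=0$. For $x\in\mathbb F_q$,
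$$\mathrm{Tr}(\alpha x)\,\mathrm{Tr}(x)=\sum_{i=0}^{2s-1}\mathrm{Tr}\big(\alpha x^{1+p^i}\big).$$
The term $i=s$ vanishes. For $i>s$, raising the argument to the power $p^{2s-i}$ changes the exponent of $x$ to $1+p^{2s-i}$. The left side is therefore $\mathrm{Tr}F(x)$ for a polynomial $F$ of degree at most $1+q_0/p$. The two linear forms on the left are independent, so $\sum_x\psi(F(x))=q/p$.

On the Hermitian curve, $F(x)$ has pole order at most $q_0+q/p\le2g-1$, and $S(F(x))=m/p$. Hence $\mu_{\mathbf\Phi}\ge1/p$ for every divisor $rP_\infty$ with $r\ge2g-1$.

On a high level of the tower, let $P_\infty$ be the unique pole of $x_1$, and let $D$ consist of the $(q-q_0)q_0^{j-1}$ points described above. The function $F(x_1)$ has pole order at most $q_0^{j-1}+q_0^j/p<g$. Its word is nonconstant, and $|S(F(x_1))|\ge q_0^{j-1}(q/p-q_0)$. Hence $\mu_{\mathbf\Phi}\ge1/p-1/q_0$ for every divisor $rP_\infty$ with $r\ge g$.

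Table 1: Coherence for large $q=q_0^2$, with $q_0$ not prime. Bounds for places hold for all but a fraction $2^{-r}$ of them.

| Curve | Rows | $G=(2g-1)P_\infty$ | Place of degree $2g-1$ | Place of degree $g+\lceil g/\log_2q\rceil$ |
|---|---|---|---|---|
| Hermitian | $q_0^3$ | $\ge1/p$ | $\mathcal O(m^{-1/18})$ | $\mathcal O(m^{-1/6})$ |
| Tower, high level $j$ | $(q_0-1)q_0^j$ | $\ge1/p-1/q_0$ | $\mathcal O(q^{-1/12})$ | $\mathcal O(q^{-1/4})$ |

## 4. Conclusion

Over large fields, curves with $g\ge\sqrt q$ and $\Omega(g\sqrt q)$ points give trace matrices with coherence of Gaussian order, provided that the divisor is a typical place of suitable degree. A large genus makes the Weil bound useless, but it is also the source of our saving. It remains open to exhibit good places explicitly, and to decide whether the exponent $1/12$ at $r=2g-1$ can be raised to $1/4-o(1)$.

## Appendix A. Number of Places

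**Lemma 1.** *Suppose that $q\ge25$ and that $\mathcal X$ has a rational point $P_\infty$.*

*(a) For $r>g$, there are at least $q^r/(2r)$ places of degree $r$.*

*(b) For $s\ge6g$, each divisor class of degree $s$ contains at least $q^{s-g}/(2^{g+1}s)$ places.*

*Proof.* We have $|\mathcal X(\mathbb F_{q^j})|\le(2g+2)q^j$. So at most $(4g+4)q^{s/2}$ points of $\mathcal X(\mathbb F_{q^s})$ have degree less than $s$.

(a) At least $q^r-(6g+4)q^{r/2}$ points have degree exactly $r$. This is at least $q^r/2$, because $q^{r/2}\ge5^r\ge12r\ge12g+8$.

(b) The class number satisfies $h\le(1+\sqrt q)^{2g}\le(2q)^g$. For $x\in\mathcal X(\mathbb F_{q^s})$, let $[x]$ be the sum of its $s$ Frobenius iterates. Let $\eta$ be a nontrivial character of $\mathrm{Pic}(\mathcal X)/\mathbb ZP_\infty$. Weil's theorem gives $|\sum_x\eta([x])|\le(2g-2)q^{s/2}$ [24]. By orthogonality, at least $q^s/h-(6g+4)q^{s/2}$ points of degree exactly $s$ have $[x]$ in a given class. This is at least $q^s/(2h)$, because $q^{s/2}\ge625^gq^g\ge(12g+8)h$. □

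## Appendix B. Restriction to Hyperplanes

Fix a prime $\ell\ne p$ and an isomorphism $\overline{\mathbb Q}_\ell\cong\mathbb C$. Complexes over $\mathbb F_q$ are bounded, constructible and mixed. Cohomology is taken over $\overline{\mathbb F}_q$. We write $t_{\mathcal K}$ for the trace function of $\mathcal K$, and $\mathscr L(\varphi)$ for the Artin–Schreier sheaf with trace function $\psi(\varphi)$. The letter $Q$ ranges over the powers of $q$. A constant implied in $\mathcal O(Q^w)$ may depend on everything except $Q$.

We use the trace formula, Deligne's theory of weights [21], and the following standard facts.

- A simple mixed perverse sheaf $A$ is pure of some weight $w(A)$. Subquotients of a perverse sheaf of weights at most $w$ have weights at most $w$ [20, 5.3.1 and 5.3.4].
- Let $i$ be the inclusion of a hyperplane $H$, and let $A$ be perverse. Then $i^*A$ lies in perverse degrees $-1$ and $0$, and ${}^p\mathcal H^0(i^*A)$ is the largest quotient of $A$ supported on $H$ [20, §1.4 and 4.1.10].
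- The Fourier transform on a vector bundle preserves perversity [22, 1.3.2.3].

We also need the following refinement of a bound of Katz [16].

**Theorem 3** ([15, Theorem 1.3.10(ii)]). *Over a finite field, let $W\subseteq\mathbb A^s$ be cut out by polynomials of degree at most $4$, and let $\varphi$ be a polynomial of degree at most $4$. Then*
$$\sum_i\dim H^i_c\big(W,\mathscr L(\varphi)\big)\le3^{s+1}\binom{2s+1}{s+1}9^s\le3\cdot108^s.$$

Let $V$ be an affine space of dimension $v$ over $\mathbb F_q$. For $c\ge0$ and a tuple $\lambda=(\lambda_0,\dots,\lambda_c)$ of affine functions on $V$ over $\overline{\mathbb F}_q$, put
$$H^i(\mathcal K,\lambda)=H^i_c\big(\{\lambda_1=\dots=\lambda_c=0\},\ \mathcal K\otimes\mathscr L(\lambda_0)\big).$$
For a perverse sheaf $A$, define $\delta_c(A)=\max_\lambda\dim H^{-c}(A,\lambda)$.

**Lemma 2.** *For $\lambda$ in a dense open set, $H^i(A,\lambda)=0$ for $i\ne-c$ and $\dim H^{-c}(A,\lambda)=\delta_c(A)$. Consequently $\delta_c$ is additive in short exact sequences, and $\delta_c=0$ for $c>v$.*

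*Proof.* We work over $\overline{\mathbb F}_q$ and choose an origin in $V$. The constant term of $\lambda_0$ has no effect. Let $\Lambda$ be the space of affine functions on $V$, and consider
$$I=\{(x,\lambda_1,\dots,\lambda_c)\in V\times\Lambda^c:\ \lambda_1(x)=\dots=\lambda_c(x)=0\}.$$
This is a vector bundle of rank $cv$ over $V$. The pullback of $A[cv]$ to $I$, extended by zero to $V\times\Lambda^c$, is therefore perverse. Its Fourier transform in the variable $x$ is a perverse sheaf $\mathcal P$ on $V^*\times\Lambda^c$, an affine space of dimension $s=v+c(v+1)$. By base change,
$$\mathcal H^i(\mathcal P)_\lambda=H^{i+s-c}(A,\lambda).$$

On a dense open set, with inclusion $j$, we have $j^*\mathcal P=\mathcal F[s]$ for a lisse sheaf $\mathcal F$. This gives the vanishing statement.

Let $\iota$ be the inclusion of the complement, which has dimension less than $s$. By the cosupport condition, $\iota^!\mathcal P$ lies in degrees greater than $-s$. Hence $\mathcal H^{-s}(\mathcal P)$ injects into $j_*\mathcal F$. Affine space is normal, so every stalk of $j_*\mathcal F$ has dimension at most $\operatorname{rank}\mathcal F$. Thus $\delta_c(A)=\operatorname{rank}\mathcal F$.

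Additivity follows from the long exact sequence at a general $\lambda$. For $c>v$, a general $\lambda$ defines the empty set. □

Put $\delta(A)=\sum_c\delta_c(A)$. In the Grothendieck group, a complex on $V$ has a unique expansion $[\mathcal K]=\sum_An_A[A]$ in simple perverse sheaves over $\mathbb F_q$. We define the seminorm
$$\|\mathcal K\|=\sum_A|n_A|\,\delta(A)\,q^{w(A)/2}.$$
If $V$ is a point, then $\delta(A)=\dim A$, and so the Frobenius trace over $\mathbb F_q$ satisfies
$$|t_{\mathcal K}|\le\|\mathcal K\|.\tag{B.1}$$

**Lemma 3.** *Let $H_1,\dots,H_J$ be hyperplanes of $V$ defined over $\mathbb F_q$. Suppose that no geometric point lies on more than $\rho$ of them. Then*
$$\sum_{j=1}^J\big\|\mathcal K|_{H_j}\big\|\le\Big(\rho+\frac J{\sqrt q}\Big)\|\mathcal K\|.$$

*Proof.* By the triangle inequality, we may assume that $\mathcal K=A$ is a simple perverse sheaf. Let $H$ be one of the hyperplanes.

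Suppose first that $H$ contains the support of $A$, which happens for at most $\rho$ of the hyperplanes. Then $A|_H$ is simple and has the same weight as $A$. Every affine function on $H$ extends to $V$, so $\delta(A|_H)=\delta(A)$. Thus $\|A|_H\|=\|A\|$.

Otherwise $A$ has no nonzero quotient supported on $H$. Then $A'=A|_H[-1]$ is perverse and has weights at most $w(A)-1$. Given a tuple $\lambda'$ on $H$, extend it to $V$ and append an equation of $H$. The resulting tuple $\lambda$ satisfies $H^{-c}(A',\lambda')=H^{-c-1}(A,\lambda)$. Hence $\delta_c(A')\le\delta_{c+1}(A)$, and so $\delta(A')\le\delta(A)$. Additivity of $\delta$ over the constituents of $A'$ now gives $\|A|_H\|\le q^{-1/2}\|A\|$. □

The next lemma bounds the seminorm by a mean square over large fields. Its conclusion does not involve the constant implied in that mean square. The weight argument is the usual quasi-orthogonality of trace functions; see also [23].

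**Lemma 4.** *Suppose that $\sum_i\dim H^i(\mathcal K,\lambda)\le B$ for all $c$ and $\lambda$, and that*
$$\sum_{x\in V(\mathbb F_Q)}|t_{\mathcal K}(x)|^2=\mathcal O(Q^w).$$
*Then $\|\mathcal K\|\le(v+1)\,B\,q^{w/2}$.*

*Proof.* Fix $c$ and a general $\lambda$. By Lemma 2, the spectral sequence
$$H^i({}^p\mathcal H^j\mathcal K,\lambda)\Rightarrow H^{i+j}(\mathcal K,\lambda)$$
is concentrated in the column $i=-c$. Therefore
$$\sum_A|n_A|\,\delta_c(A)\le\sum_j\delta_c({}^p\mathcal H^j\mathcal K)\le B.$$
It remains to show that the largest weight $w_0$ of an $A$ with $n_A\ne0$ is at most $w$.

Let $A$ be simple, with support of dimension $s$. The sheaf $\mathcal H^i(A)$ vanishes for $i<-s$ and has weights at most $w(A)+i$. Its support has dimension at most $-i$, and less than $-i$ when $i>-s$. Hence $\sum|t_A|^2=\mathcal O(Q^{w(A)})$. The part of this sum over a proper closed subset of the support is $\mathcal O(Q^{w(A)-1})$.

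Let $Z$ be the support of some $A$ of weight $w_0$ with $n_A\ne0$, and let $s=\dim Z$. Let $A_1,\dots,A_k$ be all such $A$ with support $Z$, and let $n_1,\dots,n_k$ be their coefficients. Choose a smooth dense open $Z^\circ\subseteq Z$ that avoids all supports strictly contained in $Z$, and on which $A_i=\mathcal F_i[s]$ with $\mathcal F_i$ lisse. The $\mathcal F_i$ are irreducible, pairwise non-isomorphic, and pure of weight $w_0-s$.

Every other term of $[\mathcal K]$ has squared norm $\mathcal O(Q^{w_0-1})$ on $Z^\circ(\mathbb F_Q)$. For $Q=q^\nu$, the trace formula and Deligne's bounds give
$$Q^{-w_0}\sum_{x\in Z^\circ(\mathbb F_Q)}|t_{\mathcal K}(x)|^2=\sum_{i,j}n_in_j\operatorname{tr}\Big(\mathrm{Fr}^\nu\,\Big|\,H^{2s}_c(Z^\circ,\mathcal F_i\otimes\mathcal F_j^\vee)(s)\Big)+\mathcal O(Q^{-1/2}).$$

In characteristic zero, a tensor product of semisimple representations is semisimple. So Frobenius acts semisimply on each group on the right. Its eigenvalues have modulus one, and the eigenvalue $1$ has multiplicity $\dim\operatorname{Hom}(\mathcal F_j,\mathcal F_i)$. The Cesàro mean in $\nu$ of the right side is thus $\sum_in_i^2>0$. This forces $w_0\le w$. □

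## Appendix C. Proof of Theorem 1

For $q<25$, the right side of (4) exceeds $m$. We may therefore assume that $q\ge25$. Put
$$d=2r-g,\qquad N=10r,\qquad e=N-g-d,\qquad\kappa=N-g-r+1.$$
Note that $r<d<2r$. The constants $c_1,c_2,\dots$ below are absolute.

**Step 1. The family of functions.** Fix a rational point $P_\infty$ and a uniformizer $t$ at $P_\infty$. Let $U=\mathcal X\setminus\{P_\infty\}$, let $\mathcal R$ be its coordinate ring, and write $L_j=\mathcal L(jP_\infty)$. We keep this notation after extending scalars.

Let $M$ be the affine space of all $a\in L_N$ with leading term $t^{-N}$. It has dimension $N-g$. Each $a\in M$ has a zero divisor $Z(a)$ of degree $N$ on $U$. For an effective divisor $T$ on $U$ with $\deg T\le N-2g$, Riemann–Roch shows that
$$M(T)=\{a\in M:\ Z(a)\ge T\}$$
is an affine subspace of codimension $\deg T$. We write $T\,\|\,a$ if $a\in M(T)$ and the divisors $T$ and $Z(a)-T$ have disjoint supports.

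The tangent bundle twisted by $(3g-2)P_\infty$ has degree $g$, so it has a nonzero section $\partial$. This is a derivation of $\mathcal R$ that maps $L_N$ into $L_{N+3g}$. Its zero divisor on $U$ has degree at most $g$. For $b\in M$, the function $\partial b$ is a unit modulo $b$ exactly when the zeros of $b$ are simple and are not zeros of $\partial$.

Let $Y(Q)$ be the set of pairs $y=(b,f)$ over $\mathbb F_Q$ such that

- $b\in M$, and $\partial b$ is a unit modulo $b$;
- $f\in\mathcal L(Z(b))$, and $f$ has degree exactly $r$.

All poles of such an $f$ are simple.

The scheme of degree-$r$ morphisms $\mathcal X\to\mathbb P^1$ is of finite type, and its tangent space at $f$ is $H^0(\mathcal X,f^*T_{\mathbb P^1})$ [25]. Since $2r>2g-2$, this space has dimension $2r+1-g=d+1$. Hence there are $\mathcal O(Q^{d+1})$ functions of degree $r$. Each occurs with at most $Q^{\kappa-1}$ choices of $b$. It follows that
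$$|Y(Q)|=\mathcal O(Q^{d+\kappa}),\qquad\#\{(y,y'):\ f-f'\text{ is constant}\}=\mathcal O(Q^{d+2\kappa}).\tag{C.1}$$

Let $T=\sum_Pn_PP$ be an effective divisor on $U$ over $\mathbb F_Q$. Put $\chi_y(T)=\prod_P\psi(f(P))^{n_P}$ if $T$ is disjoint from $Z(b)$, and $\chi_y(T)=0$ otherwise. Here $f(P)$ lies in the residue field of $P$. For $a,a'\in M(\mathbb F_Q)$, define
$$E(T,T')=\sum_{y\in Y(Q)}\chi_y(T)\overline{\chi_y(T')},\qquad K(a,a')=\sum_{\substack{T\|a,\ T'\|a'\\ \deg T=\deg T'=d}}E(T,T').$$

**Step 2. The mean square of $K$.** Each $a$ has at most $2^N$ divisors $T\,\|\,a$. Each $T$ of degree $d$ occurs for at most $Q^e$ values of $a$. By Cauchy–Schwarz,
$$\sum_{a,a'}|K(a,a')|^2\le4^NQ^{2e}\sum_{T,T'}|E(T,T')|^2=4^NQ^{2e}\sum_{y,y'}\Big|\sum_{\deg T=d}\chi_y(T)\overline{\chi_{y'}(T)}\Big|^2.$$

The inner sum is always $\mathcal O(Q^d)$. It is the $d$-th coefficient of the Artin–Schreier $L$-function of $f-f'$ on the curve $U$ with the zeros of $bb'$ removed.

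If $f-f'$ is nonconstant, it has a simple pole, so its character is geometrically nontrivial. By Weil's theorem [3], the $L$-function is then a polynomial whose inverse roots have modulus at most $\sqrt Q$. Its degree is bounded in terms of $g$ and $N$. In this case the inner sum is $\mathcal O(Q^{d/2})$. Together with (C.1), this gives
$$\sum_{a,a'\in M(\mathbb F_Q)}|K(a,a')|^2=\mathcal O\big(Q^{2e+2\kappa+3d}\big).\tag{C.2}$$

**Step 3. Equations of bounded degree.** We now express $K$ as an exponential sum of degree at most $4$ in $\mathcal O(r)$ variables.

Let $\Gamma$ be the semigroup of pole orders of $\mathcal R$ at $P_\infty$. The set $\Gamma\setminus(N+\Gamma)$ has $N$ elements, all less than $N+2g$. Choose one function with each of these pole orders, and let $\Omega$ be their span. Comparing pole orders shows that $\mathcal R=\Omega\oplus a\mathcal R$ for every $a\in M$. Since $a$ has leading coefficient one, this holds over any $\mathbb F_q$-algebra.

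Take unknowns $a,a',b\in M$, $u\in L_N$ and $s,v,z,z'\in\Omega$, and impose
$$\begin{gathered}s\,\partial b\equiv1,\qquad u^2v\equiv u,\qquad uv^2\equiv v\pmod b,\\ bz^2\equiv z\pmod a,\qquad bz'^2\equiv z'\pmod{a'}.\end{gathered}\tag{C.3}$$
Write each of these five congruences as an equation with an unknown quotient in $L_{3N}$. Add two unknown polynomials $\gamma,\gamma'$ in $t$, of degree at most $3N$, subject to
$$t^Na\,\gamma\equiv t^Na'\gamma'\equiv1\pmod{t^{3N+1}}.$$
The quotients and $\gamma,\gamma'$ are uniquely determined by the other unknowns. These conditions define an affine scheme $W$ in at most $30N$ variables, with equations of degree at most $3$.

Consider a point of $W$ over $\mathbb F_Q$, and put $f=u/b$.

- The first congruence says that $\partial b$ is a unit modulo $b$, and it determines $s$. In particular, $\mathcal R/(b)$ is a product of fields.
- The next two say that $v=1/u$ on the factors where $u\ne0$, and that $v=0$ on the others. Thus $uv$ is an idempotent whose rank is the degree of $f$.
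- The fourth says that $bz$ is an idempotent of $\mathcal R/(a)$, that $z=1/b$ on the corresponding factor, and that $z=0$ on the complementary factor. Its solutions therefore correspond bijectively to the divisors $T\,\|\,a$ that are disjoint from $Z(b)$. The rank of $bz$ is $\deg T$.
- The fifth gives a divisor $T'\,\|\,a'$ in the same way.

Over the coordinate ring of $W$, the three quotient algebras are free of rank $N$. The rank of an idempotent endomorphism of a free module is locally constant. Hence the locus $W_0$ where $uv$, $bz$ and $bz'$ have ranks $r$, $d$ and $d$ is open and closed in $W$. Its $\mathbb F_Q$-points over $(a,a')$ correspond bijectively to the triples $(y,T,T')$ that contribute nonzero terms to $K(a,a')$.

The function $uz$ agrees with $f$ on $T=\sum n_PP$ and vanishes on $Z(a)-T$. By the residue theorem,
$$\sum_Pn_P\,\mathrm{Tr}_{\mathbb F_Q(P)/\mathbb F_Q}f(P)=-\operatorname{res}_{P_\infty}\Big(uz\,\frac{\mathrm da}a\Big)=-\operatorname{res}_{P_\infty}\big(uz\,t^N\gamma\,\mathrm da\big).$$
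The last equality holds because $uz\,\mathrm da$ has pole order at most $4N+1$, while $1/a-t^N\gamma$ vanishes to at least that order. Consequently $\chi_y(T)\overline{\chi_y(T')}=\psi(\varphi)$, where
$$\varphi=\operatorname{res}_{P_\infty}\big(uz't^N\gamma'\,\mathrm da'-uz\,t^N\gamma\,\mathrm da\big)$$
is a polynomial of degree at most $4$ in the unknowns.

Let $\pi:W_0\to M\times M$ be the projection to $(a,a')$, and put $\mathcal K=R\pi_!\mathscr L(\varphi)$. Its trace function is $K$ over every $\mathbb F_Q$. By base change and the projection formula, $H^i(\mathcal K,\lambda)$ is a direct summand of
$$H^i_c\big(W\cap\{\lambda_1=\dots=\lambda_c=0\},\ \mathscr L(\varphi+\lambda_0)\big).$$
Theorem 3 shows that the first hypothesis of Lemma 4 holds with $B=3\cdot108^{30N}$. The second hypothesis is (C.2). Therefore
$$\|\mathcal K\|\le c_1^r\,q^{e+\kappa+3d/2}.\tag{C.4}$$

**Step 4. Imposing rational points.** From now on $Q=q$. Let $D^\circ=D\setminus\{P_\infty\}$. If $\deg T<d$, the spaces $M(T+P)$ with $P\in D^\circ$ are hyperplanes in $M(T)$. There are at most $m$ of them. No point lies on more than $N$ of them, because an element of $M$ has only $N$ zeros.

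Apply Lemma 3 a total of $d$ times in each factor of $M\times M$. This gives
$$\sum_{T,T'}\big\|\mathcal K|_{M(T)\times M(T')}\big\|\le\Big(N+\frac m{\sqrt q}\Big)^{2d}\|\mathcal K\|.$$
Here and below, $T=P_1+\dots+P_d$ and $T'=P'_1+\dots+P'_d$, and the sum is over all ordered tuples of points of $D^\circ$, with repetitions allowed.

Each space $M(T)\times M(T')$ has dimension $2e$. Apply Lemma 3 another $2e$ times, each time to $q$ parallel hyperplanes, so that $\rho=1$. We arrive at the individual rational points of these spaces. By (B.1) and (C.4),
$$\sum_{T,T'}\ \sum_{\substack{a\in M(T)(\mathbb F_q)\\ a'\in M(T')(\mathbb F_q)}}|K(a,a')|\le(1+\sqrt q)^{2e}\Big(N+\frac m{\sqrt q}\Big)^{2d}\|\mathcal K\|\le c_2^r\,(m+r\sqrt q)^{2d}\,q^{2e+\kappa+d/2}.$$

Apply Lemma 1(b) to the class of $NP_\infty-T$. It shows that $Z(a)-T$ is a single place for at least $q^e/(2^{g+1}N)$ elements $a\in M(T)(\mathbb F_q)$. This place has degree $N-d>d$. For such an $a$, we have $T\,\|\,a$, and $T$ is the only effective $\mathbb F_q$-divisor of degree $d$ contained in $Z(a)$.

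If $a'$ is chosen in the same way, then $K(a,a')=E(T,T')$. Keeping only these pairs $(a,a')$, we obtain
$$\sum_{y\in Y(q)}\Big|\sum_{P\in D^\circ}\chi_y(P)\Big|^{2d}=\sum_{T,T'}E(T,T')\le\sum_{T,T'}|E(T,T')|\le c_3^r\,(m+r\sqrt q)^{2d}\,q^{\kappa+d/2}.\tag{C.5}$$

**Step 5. From functions to places.** For a place $G$ of degree $r$, let
$$\sigma(G)=\max_{f\in\mathcal L(G)\setminus\mathbb F_q}\Big|\sum_{P\in D^\circ}\psi(f(P))\Big|.$$
Adding a constant to $f$ does not change the absolute value, so the maximum is attained by at least $q$ functions. Each of them has pole divisor exactly $G$.

By Lemma 1(b), at least $q^{\kappa-1}/(2^{g+1}N)$ elements $b\in M(\mathbb F_q)$ have $Z(b)=G+G'$, where $G'$ is a place of degree $9r$. Both places have degree greater than $g$. So neither is a zero of $\partial$, and neither is rational. For each such $b$ and each maximizing $f$, the pair $y=(b,f)$ lies in $Y(q)$ and contributes $\sigma(G)^{2d}$ to the left side of (C.5). Different places $G$ give different pairs. Hence
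$$\sum_G\sigma(G)^{2d}\le c_4^r\,(m+r\sqrt q)^{2d}\,q^{d/2}.$$

There are at least $q^r/(2r)$ places by Lemma 1(a), and $d/2-r=-g/2$. The average of $\sigma(G)^{2d}$ is therefore at most $c_5^r(m+r\sqrt q)^{2d}q^{-g/2}$, where we may take $c_5\ge1$. By Markov's inequality, all but a fraction $2^{-r}$ of the places satisfy
$$\sigma(G)\le(2c_5)^{r/(2d)}(m+r\sqrt q)\,q^{-g/(4d)}\le\sqrt{2c_5}\,(m+r\sqrt q)\,q^{-\theta}.$$
Restoring the point $P_\infty$ changes each sum by at most $1$, and $(m+r\sqrt q)q^{-\theta}\ge1$. This proves (4). □

## References

[1] H. Abin, F. Shahrivari, A. Amini, Explicit matrices with low coherence based on algebraic geometric codes.

[2] A. Amini, V. Montazerhodjat, F. Marvasti, Matrices with small coherence using $p$-ary block codes, IEEE Transactions on Signal Processing 60 (2012) 172–181.

[3] E. Bombieri, On exponential sums in finite fields, American Journal of Mathematics 88 (1966) 71–105.

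[4] S. Kopparty, A. Ta-Shma, K. Yakirevitch, Trace Hermitian codes have vanishing bias, in: CCC 2026, LIPIcs 383, 35:1–35:28.

[5] G. Cohen, D. Doron, N. Goldgraber, T. Manket, Tracing AG codes: toward meeting the Gilbert–Varshamov bound, in: ICALP 2026, arXiv:2511.08788.

[6] A. Ta-Shma, Explicit, almost optimal, epsilon-balanced codes, in: STOC 2017, 238–251.

[7] Y. Maeda, R. Kondo, Concatenated codes with one inner code: low-rate Gilbert–Varshamov asymptotics from algebraic-geometric codes, arXiv:2611.16179.

[8] A. Garcia, H. Stichtenoth, On the asymptotic behaviour of some towers of function fields over finite fields, Journal of Number Theory 61 (1996) 248–273.

[9] H. Stichtenoth, Algebraic Function Fields and Codes, 2nd ed., Springer, 2009.

[10] É. Fouvry, N. M. Katz, A general stratification theorem for exponential sums, and applications, Journal für die reine und angewandte Mathematik 540 (2001) 115–166.

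[11] J. Xu, Stratification for multiplicative character sums, International Mathematics Research Notices (2020).

[12] D. Bonolis, E. Kowalski, K. Woo, Stratification theorems for exponential sums in families, arXiv:2506.18299.

[13] W. Sawin, A. Forey, J. Fresán, E. Kowalski, Quantitative sheaf theory, Journal of the American Mathematical Society 36 (2023) 653–726.

[14] W. Sawin, Square-root cancellation for sums of factorization functions over short intervals in function fields, Duke Mathematical Journal 170 (2021) 997–1026.

[15] D. Wan, D. Zhang, Betti number bounds for varieties and exponential sums, arXiv:2501.12623.

[16] N. M. Katz, Sums of Betti numbers in arbitrary characteristic, Finite Fields and Their Applications 7 (2001) 29–44.

[17] N. Alon, Perturbed identity matrices have high rank: proof and applications, Combinatorics, Probability and Computing 18 (2009) 3–15.

[18] V. Guruswami, J. Mosheiff, Punctured low-bias codes behave like random linear codes, in: FOCS 2022.

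[19] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

[20] A. Beilinson, J. Bernstein, P. Deligne, Faisceaux pervers, Astérisque 100 (1982).

[21] P. Deligne, La conjecture de Weil II, Publications Mathématiques de l'IHÉS 52 (1980) 137–252.

[22] G. Laumon, Transformation de Fourier, constantes d'équations fonctionnelles et conjecture de Weil, Publications Mathématiques de l'IHÉS 65 (1987) 131–210.

[23] A. Forey, J. Fresán, E. Kowalski, Arithmetic Fourier transforms over finite fields: generic vanishing, convolution, and equidistribution, arXiv:2109.11961.

[24] M. Rosen, Number Theory in Function Fields, Springer, 2002.

[25] J. Kollár, Rational Curves on Algebraic Varieties, Springer, 1996.
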